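# A Two-Point Proof That Convexity Implies Quadratic Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Lessard and Lall proved that a closed subspace of decentralized controllers, under a technical assumption on the feedback loop, has a convex set of Youla parameters only if it is quadratically invariant. We derive this from one identity: the midpoint of the Youla parameters of $K$ and $-K$ is the Youla parameter of $KGK$. A second identity gives their more general theorem, in which the set of Youla parameters is only star-shaped. Both proofs apply to controller sets that are preserved by real scaling, in both of the original settings. These are bounded operators on Banach spaces, where the geometric hypotheses are taken relative to the domain of the feedback map, and inert sets of causal LTI systems. Neither proof takes a limit, and neither needs the controller set to be closed or to satisfy a resolvent condition.

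## I. Introduction

This paper concerns the convexity of controller synthesis when the controller $K$ must lie in a prescribed set $S$. Let the plant have blocks $P_{11}$, $P_{12}$, $P_{21}$ and $G=P_{22}$. When $I-GK$ is invertible, the Youla parameter of $K$ is

$$h(K)=-K(I-GK)^{-1}.$$

If $h$ is defined on all of $S$, the achievable closed-loop maps form the set $C=P_{11}-P_{12}\,h(S)\,P_{21}$.

Rotkowitz and Lall [1, 2] showed, for closed subspaces satisfying a technical assumption, that $h$ preserves $S$ exactly when $KGK\in S$ for every $K\in S$. This property is called quadratic invariance, and it is therefore sufficient for convexity. Lessard and Lall [3] showed, under the same assumptions, that it is also necessary.

Necessity has a direct explanation. Whenever $h(K)$ and $h(-K)$ are defined,

$$\tfrac12\,h(K)+\tfrac12\,h(-K)=h(KGK). \tag{1}$$

If $\pm K\in S$ and $h(S)$ is convex, then $h(KGK)\in h(S)$. Since $h$ is one-to-one, $KGK\in S$.

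Our contributions are the following. They hold for sets $S$ preserved by real scaling, either in Banach spaces or, when $S$ is inert, in the extended spaces $\ell_{2e}$ and $L_{2e}$.

(i) We use (1) to prove that convexity implies quadratic invariance, without passing through invariance under $h$.

(ii) We give a limit-free proof of [3, Theorems 7 and 10], which say that a star-shaped image forces $h$ to preserve $S$.

(iii) We remove closedness of $S$, and the resolvent condition of the Banach case, from both results.

Section II fixes notation and Section III contains the proofs. Section IV gives two examples and Section V concludes. The equivalences in [3] also include the older sufficiency theorem of [1, 2]. That direction keeps its original hypotheses, and we recall its proof in the Appendix.

### A. Prior work

The closest work is [3], whose Banach space part first appeared in [4]. We know of no other proof of necessity in this generality. The argument of [3] has two stages. The first uses the formula

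$$h(\alpha h(K))=\alpha K\big(I-(1-\alpha)GK\big)^{-1}, \tag{2}$$

divides by $\alpha$, and lets $\alpha\to0$ to show that $h$ preserves $S$. This requires $S$ to be closed, and it requires a continuity argument in each topology. The second stage invokes the converse half of the theorems in [1, 2] to pass from invariance under $h$ to quadratic invariance.

Identity (1) replaces both stages. Our proof of the star-shaped theorem does rest on the computation (2) of Lessard and Lall. The change is to apply it to a dilate of $K$, so that the right side is exactly a multiple of $h(K)$.

In [5], Lessard and Lall treat quadratic invariance algebraically for modules of matrices over commutative rings, using the Cayley–Hamilton theorem and Vandermonde matrices. Those theorems characterize invariance rather than convexity.

Identity (1) is an operator form of the elementary partial fraction expansion of $a/(1-a^2)$. The idea of building a product $aba$ from sums and inverses is familiar from Hua's identity, which is applied to inversion-invariant additive groups in [6]. A related result identifies the linear spaces of symmetric matrices whose inverses again fill out a linear space: they are Jordan algebras [7].

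## II. Preliminaries

Let $\mathcal U$ and $\mathcal Y$ be topological vector spaces. Write $\mathcal L(\mathcal U,\mathcal Y)$ for the continuous linear maps from $\mathcal U$ to $\mathcal Y$, and call a map invertible if it has a continuous inverse. Throughout, $G\in\mathcal L(\mathcal U,\mathcal Y)$ is fixed and $S\subseteq\mathcal L(\mathcal Y,\mathcal U)$. The domain of $h$ is

$$M=\{K\in\mathcal L(\mathcal Y,\mathcal U)\mid I-GK\text{ is invertible}\}.$$

Let $X\in\mathcal L(\mathcal Y,\mathcal U)$ and $D\in\mathcal L(\mathcal Y,\mathcal Y)$, with $D$ and $D-GX$ invertible. Since $I-GXD^{-1}=(D-GX)D^{-1}$, we have

$$XD^{-1}\in M\qquad\text{and}\qquad h(XD^{-1})=-X(D-GX)^{-1}. \tag{3}$$

Taking $X=-K$ and $D=I-GK$ gives the well-known fact that $h$ maps $M$ to itself and $h(h(K))=K$. In particular, $h$ is one-to-one.

#### Banach spaces

When $\mathcal U$ and $\mathcal Y$ are Banach spaces, the invertible operators form an open set. Hence $M$ is open, and it contains $0$. Our proofs use nothing else about this setting.

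To state the sufficiency theorem, let $N\subseteq M$ consist of those $K$ for which $1$ lies in the unbounded connected component of the resolvent set of $GK$.

#### Extended spaces

The space $L_{2e}$ consists of the real functions on $\mathbb R_+$ that are square integrable on each interval $[0,\tau]$. The space $\ell_{2e}$ consists of all real sequences on $\mathbb Z_+$. Each is topologized by the 2-norms over the horizons $[0,\tau]$, and causal maps are topologized by the induced seminorms $\|\cdot\|_\tau$.

By the *extended setting* we mean that $(\mathcal U,\mathcal Y)$ is $(L_{2e}^{n_u},L_{2e}^{n_y})$ or $(\ell_{2e}^{n_u},\ell_{2e}^{n_y})$, and that $G$ and the elements of $S$ are causal and time-invariant.

**Definition 1.** In the extended setting, $S$ is ***inert*** if, for each $K\in S$, the impulse response of $GK$

- is essentially bounded on each finite interval, in continuous time;
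- has a value at time $0$ with spectral radius less than $1$, in discrete time.

An inert set satisfies $S\subseteq M$; see [2] or the Appendix. Our proofs use nothing else about this setting.

#### Quadratic invariance

**Definition 2.** $S$ is ***quadratically invariant*** under $G$ if $K\in S$ implies $KGK\in S$.

**Theorem 3** (sufficiency, from [1, 2]). *Let $S$ be a closed subspace. Suppose either that $\mathcal U$ and $\mathcal Y$ are Banach spaces and $S\cap N=S\cap M$, or that $S$ is inert in the extended setting. If $S$ is quadratically invariant under $G$, then $h(S\cap M)=S\cap M$.*

Theorem 3 plays no part in any proof of necessity. It serves only to complete the equivalences in the corollaries.

## III. Main results

We keep the terminology of [3].

**Definition 4.** A subset $V$ of a vector space is ***homogeneous*** if $\alpha V\subseteq V$ for all $\alpha\in\mathbb R$. It is ***star-shaped*** if $\alpha V\subseteq V$ for all $\alpha\in[0,1]$.

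### A. Banach space results

We first prove that convexity implies quadratic invariance.

**Theorem 5.** *Suppose $\mathcal U$ and $\mathcal Y$ are Banach spaces and $S$ is homogeneous. If $h(S\cap M)=\Gamma\cap M$ for a convex set $\Gamma$, then $S$ is quadratically invariant under $G$.*

**Proof.** Let $K\in S$. Scaling $K$ by $t\neq0$ scales $KGK$ by $t^2$, so we may assume $K$ is small enough that $\pm K\in M$. Then $I-GKGK=(I-GK)(I+GK)$ is invertible, so $KGK\in M$, and

$$
\begin{aligned}
h(K)+h(-K)&=K\big[(I+GK)^{-1}-(I-GK)^{-1}\big]\\
&=-2KGK\,(I-GKGK)^{-1}=2\,h(KGK).
\end{aligned}
$$

By convexity, $h(KGK)\in\Gamma\cap M=h(S\cap M)$. Since $h$ is one-to-one, $KGK\in S$. ∎

The next result is [3, Theorem 7] without the assumptions that $S$ is closed and $S\cap N=S\cap M$.

**Theorem 6.** *Suppose $\mathcal U$ and $\mathcal Y$ are Banach spaces and $S$ is homogeneous. If $h(S\cap M)=T\cap M$ for a star-shaped set $T$, then $T\cap M=S\cap M$.*

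**Proof.** Let $K\in S\cap M$. Since $M$ is open, there is an $s>0$ with $(1+s)K\in M$. Since $T$ is star-shaped, it contains

$$Q=\frac{s}{1+s}\,h\big((1+s)K\big)=-sK\big(I-(1+s)GK\big)^{-1}.$$

Apply (3) with $X=-sK$ and $D=I-(1+s)GK$, for which $D-GX=I-GK$. This gives $Q\in M$ and

$$h(Q)=-s\,h(K).$$

Now $Q\in T\cap M=h(S\cap M)$, so $h(Q)\in S$, and hence $h(K)\in S$. Thus $h(S\cap M)\subseteq S\cap M$, and applying $h$ gives the reverse inclusion. ∎

The equivalence in [3, Corollary 8] is now a single cycle of implications, and it does not need Theorem 6.

**Corollary 7.** *Suppose $\mathcal U$ and $\mathcal Y$ are Banach spaces and $S$ is a closed subspace with $S\cap N=S\cap M$. The following are equivalent.*

*(i) $S$ is quadratically invariant under $G$.*

*(ii) $h(S\cap M)=S\cap M$.*

*(iii) $h(S\cap M)=\Gamma\cap M$ for a convex set $\Gamma$.*

**Proof.** Theorem 3 gives (i)⇒(ii), the choice $\Gamma=S$ gives (ii)⇒(iii), and Theorem 5 gives (iii)⇒(i). ∎

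### B. Extended space results

Since no limits were taken, a change of topology leaves nothing new to check. Part (b) below contains [3, Theorem 10].

**Theorem 8.** *Suppose $\mathcal U$ and $\mathcal Y$ are topological vector spaces, $S$ is homogeneous, and $S\subseteq M$. This includes every inert homogeneous set in the extended setting.*

*(a) If $h(S)$ is convex, then $S$ is quadratically invariant under $G$.*

*(b) If $h(S)$ is star-shaped, then $h(S)=S$.*

**Proof.** In Theorems 5 and 6, the Banach space assumption served only to place $\pm K$ and $(1+s)K$ in $M$. Here every real multiple of $K\in S$ lies in $M$. Both proofs therefore apply, with $\Gamma=T=h(S)$ and $s=1$. ∎

In this case the proof of (b) amounts to the formula $h(K)=-h\big(\tfrac12h(2K)\big)$. We next recover [3, Corollary 11].

**Corollary 9.** *Suppose $S$ is an inert closed subspace in the extended setting. The following are equivalent.*

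*(i) $S$ is quadratically invariant under $G$.*

*(ii) $h(S)=S$.*

*(iii) $h(S)$ is convex.*

**Proof.** Theorem 3 gives (i)⇒(ii). Subspaces are convex, so (ii)⇒(iii). Theorem 8(a) gives (iii)⇒(i). ∎

The passage to closed-loop maps is the same as in [3, Corollaries 9 and 12], and one statement covers both settings.

**Corollary 10.** *Suppose $S\subseteq M$ is a subspace, the blocks $P_{ij}$ are continuous linear maps, $P_{12}$ has a left inverse, and $P_{21}$ has a right inverse. If $C=P_{11}-P_{12}h(S)P_{21}$ is convex, then $S$ is quadratically invariant under $G$. The converse holds if $S$ also satisfies the hypotheses of Corollary 7 or Corollary 9.*

**Proof.** Let $LP_{12}=I$ and $P_{21}R=I$. Then $h(S)=L(P_{11}-C)R$ is convex whenever $C$ is, and Theorem 8(a) applies. Conversely, Theorem 3 gives $C=P_{11}-P_{12}SP_{21}$, which is affine. ∎

## IV. Examples

#### Rational controllers with sparsity

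In continuous time, let $G$ be rational and strictly proper. Let $S$ be the proper rational controllers with a given sparsity pattern that has at least one free entry. Each $GK$ has a continuous impulse response, so $S$ is inert.

However, $S$ is not closed. The Taylor polynomials of $e^{t^2}$ are impulse responses of rational systems, and they converge uniformly on finite intervals to a function that is not. So the theorems of [3] do not apply to $S$ as stated, while Theorem 8 does.

Identity (1) also exhibits the failure of convexity explicitly. Take diagonal $2\times2$ controllers and

$$G=\begin{bmatrix}0&g\\ g&0\end{bmatrix},\qquad g\neq0.$$

The controllers $I$ and $-I$ are admissible. The only controller whose Youla parameter is midway between theirs is $G$, which is not diagonal.

#### Finite impulse response controllers

Closedness cannot be dropped from the sufficiency direction. In discrete time, let $G$ be the scalar unit delay and let $S$ be the polynomials in $G$. This subspace is inert and quadratically invariant. The impulse response of $h(I)=-(I-G)^{-1}$ is infinite, so $h(S)\neq S$. By Theorem 8(b), $h(S)$ is not star-shaped. Since it contains $0$, it is not convex.

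## V. Conclusion

Quadratic invariance is necessary for convexity because averaging the Youla parameters of $K$ and $-K$ yields the controller $KGK$. For homogeneous sets in Banach spaces, and inert homogeneous sets in extended spaces, this fact and one rescaling identity give the necessity theorems of [3] by finite computations. Closedness and the resolvent condition enter only in the sufficiency direction.

## Appendix: proof of Theorem 3

This is the standard argument of [1, 2], also outlined in [5, Section II]. We claim no novelty for it.

Let $K\in S$ and $A=GK$. In the Banach case, assume also that $K\in M$, so that $K\in N$. We first show that $(I-A)^{-1}$ is a limit of polynomials in $A$.

*Banach spaces.* Complexify if the spaces are real. Let $\varphi$ be a continuous linear functional on $\mathcal L(\mathcal Y,\mathcal Y)$ that vanishes on all polynomials in $A$. The analytic function $\lambda\mapsto\varphi\big((\lambda I-A)^{-1}\big)$ vanishes for $|\lambda|>\|A\|$, by the Neumann series. It therefore vanishes on the unbounded component of the resolvent set, which contains $1$. The Hahn–Banach theorem now provides the approximating polynomials. In the real case, take the real parts of their coefficients.

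*Extended spaces.* Fix a horizon $\tau$. In continuous time, let $a$ bound the norm of the impulse response of $A$ on $[0,\tau]$. For $n\ge1$, the impulse response of $A^n$ is bounded there by $a^nt^{n-1}/(n-1)!$, so $\|A^n\|_\tau\le(a\tau)^n/n!$. In discrete time, $A$ acts on the horizon as a block triangular matrix of spectral radius less than $1$. In both cases $\sum_{n\ge0}A^n$ converges on every horizon. By causality these limits are consistent, and they define a causal time-invariant inverse of $I-A$. Only inertness was used, so this also proves that inert sets lie in $M$.

Next, for any $X\in S$, quadratic invariance gives

$$KGX+XGK=(K+X)G(K+X)-KGK-XGX\in S.$$

When $X=KA^n$, the left side is $2KA^{n+1}$. By induction, $Kp(A)\in S$ for every polynomial $p$. Left multiplication by $K$ is continuous and $S$ is closed, so $h(K)=-K(I-A)^{-1}\in S$. Thus $h(S\cap M)\subseteq S\cap M$, and applying $h$ gives equality. ∎

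## References

[1] M. Rotkowitz and S. Lall. Decentralized control information structures preserved under feedback. In *IEEE Conference on Decision and Control*, pages 569–575, 2002.

[2] M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Transactions on Automatic Control*, 51(2):274–286, 2006.

[3] L. Lessard and S. Lall. Convexity of decentralized controller synthesis. *IEEE Transactions on Automatic Control*, 61(10):3122–3127, 2016. Statement numbers and descriptions of proofs refer to arXiv:1305.5859.

[4] L. Lessard and S. Lall. Quadratic invariance is necessary and sufficient for convexity. In *American Control Conference*, pages 5360–5362, 2011.

[5] L. Lessard and S. Lall. An algebraic approach to the control of decentralized systems. *IEEE Transactions on Control of Network Systems*, 1(4):308–317, 2014. arXiv:1309.5414.

[6] D. Goldstein, R. M. Guralnick, L. Small, and E. Zelmanov. Inversion invariant additive subgroups of division rings. *Pacific Journal of Mathematics*, 227(2), 2006.

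[7] A. Bik, H. Eisenmann, and B. Sturmfels. Jordan algebras of symmetric matrices. arXiv:2010.00277, 2020.
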